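# Multiple stages of dynamics leave a finite-rank memory of the couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decoding in several thermodynamic stages that reuse the same Gaussian $p$-spin couplings, each stage being constrained by the earlier ones. For any fixed number of stages, any priors and any temperatures, we prove that the process remembers only a finite-rank part of the couplings, provided its outputs can be predicted from finitely many replicas up to small entropy. Given the outputs and the local fields on a suitable subspace of bounded dimension, the other couplings are Gaussian up to relative entropy $\varepsilon N$. If a stage has a single state, then for every prior its thermal averages can be approximated, given the prior and the message, from a bounded number of local-field evaluations. For $p=2$, single-state stages, no ties at the thresholds and a strict de Almeida–Thouless inequality, we derive the order parameter equations of selective freezing for any number of stages. They correct the trans-susceptibility of Wong and Nishimori.

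## I. INTRODUCTION

Decoding a Sourlas code amounts to computing thermal averages in a spin glass [1]. The result is optimal at the Nishimori temperature, which the receiver may not know [2]. Wong and Nishimori [3] proposed *selective freezing* as a remedy. The spins with large thermal averages are fixed, and the others are equilibrated again.

The second stage is not a disordered system of the usual kind, because its constraints are functions of its own couplings. Reference [3] treated this dependence by the cavity method, and found a new reaction term, the trans-susceptibility. The authors noted that their expansion is approximate, since a small perturbation can move a spin across the threshold, and that a full treatment must allow for a rough energy landscape. They also left more than two stages for later study. Behind these points lies one question: what does a thermodynamic stage reveal about the couplings?

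The answer is known for several other procedures. After finitely many matrix–vector products, a Gaussian matrix is still Gaussian outside the explored directions. This is Bolthausen's conditioning, on which the analysis of message passing rests [4,5]. Celentano, Cheng, Pananjady and Verchand extended such analyses to sequences of strongly convex–concave saddle problems [6]. For one Gibbs sample, quiet planting gives the answer when the quenched and annealed free energies agree [7]. The closest work at low temperature is that of Dembo and Subag [8]. They give an explicit Gaussian conditioning for one sample of the spherical model, including generic mixtures with finitely many steps of replica symmetry breaking. Chen and Tang showed that message passing finds the thermal averages of the Sherrington–Kirkpatrick model when the overlap concentrates locally uniformly [9].

In this paper we allow any fixed number of stages and an arbitrary prior. There are three results.

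1. At all temperatures, a process with regular outputs leaves the couplings nearly Gaussian outside a part of bounded rank (Theorem 1). Regularity is defined in Section II. It covers finitely many samples, noisy thermal averages, and frozen patterns without ties. No form of replica symmetry is assumed.

2. If a Gibbs measure has a single state, its mean can be approximated from a bounded number of gradients of the Hamiltonian (Theorem 2). In particular, a maximizer of a Gaussian $p$-spin Hamiltonian on any compact set can be located in this way if all near-maximizers are close to it. These statements count gradients, not running time.

3. For $p=2$, selective freezing obeys closed order parameter equations, provided its stages have single states, have no ties, and satisfy a strict de Almeida–Thouless inequality (Theorem 3). For two stages, the trans-susceptibility of [3] must be multiplied by an explicit factor. The equations imply that freezing almost all spins helps above the Nishimori temperature and hurts below it.

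Our approach uses neither the Parisi solution nor any symmetry of the prior. Conditioning on replicas tilts the couplings by a negative power of a partition function, a fact also used in [10]. We show that this tilt becomes negligible once finitely many directions have been explored. The main step compares two systems with *negatively* correlated couplings. It is combined with Chatterjee's relation between chaos and small variance [11] and an inequality of Paouris and Valettas [12]. The exploration stops by a potential argument in the spirit of the pinning lemma [13].

Section II formulates the problem. Sections III, IV and V prove the three theorems, and Section VI discusses their limits. Two derivations are placed in the appendices.

## II. FORMULATION

Fix $p\ge2$. Configurations are points $x$ of the unit ball $B\subset\mathbb R^N$, and Ising spins correspond to $x=\sigma/\sqrt N$. Let $W$ be a random symmetric $p$-tensor whose coordinates in an orthonormal basis are independent $\mathcal N(0,1/N)$ variables. Write $\gamma$ for its law, and put $H(x)=\langle W,x^{\otimes p}\rangle$. Repeated indices are included; for Ising spins and $p=2$ they only add a constant. It is standard that $\mathbb E\sup_B|H|$ and $\mathbb E\sup_B|\nabla H|$ are bounded uniformly in $N$. The symbol $|\cdot|$ denotes the Euclidean norm of vectors and tensors.

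For $\beta>0$ and a probability measure $\mu$ on $B$, the Gibbs measure is

$$G(dx)\propto e^{N\beta H(x)}\mu(dx),\tag{1}$$

and $m(G)$ is its mean. A message $\xi\in B$ sent through the Gaussian channel is received as $\lambda\xi^{\otimes p}+W$. We absorb the signal term $N\beta\lambda(\xi\cdot x)^p$ into $\mu$, together with any received pixels and any smoothing prior. The decoder need not use the correct values of any parameters.

A *multistage process* starts from data $y_0$ independent of $W$, such as the message, the pixels and the thresholds. Stage $k=1,\dots,K$ has a fixed $\beta_k>0$ and a reference measure $\mu_k$, which is an arbitrary function of $y_{<k}=(y_0,\dots,y_{k-1})$. Let $G_k$ be the resulting measure (1), and let $m_k=m(G_k)$. Independent replicas $x^{k,1},x^{k,2},\dots$ are drawn from $G_k$. The output $y_k$ is a possibly randomized function of $y_{<k}$ and this infinite sequence, so it may depend on $m_k$. We consider one process for each $N$, with $K$ fixed. All spaces are standard Borel, and all choices are made measurably.

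The process is *regular* if, for every $k$, the conditional mutual information satisfies

$$\lim_{n\to\infty}\limsup_{N\to\infty}\frac1N I\big(y_k;W\mid y_{<k},x^{k,1},\dots,x^{k,n}\big)=0.\tag{2}$$

An output consisting of a fixed number of replicas satisfies (2) trivially. The mean of $n$ replicas has mean square distance at most $1/n$ from $m_k$. Hence (2) also holds if $y_k$ is $\sqrt N m_k$ plus independent Gaussian noise of any fixed variance $s^2>0$ per site, the information being at most $N/(2ns^2)$.

In *selective freezing* the spins are Ising, and $M_k=\sqrt N m_k$ is the vector of thermal averages. The output is the pattern

$$y_{k,i}=\operatorname{sgn}(M_{k,i})\,\mathbf 1\{|M_{k,i}|>\theta_k\},\qquad 0<\theta_k<1.$$

The measure $\mu_k$ is proportional to $e^{NU_k(x)}$ on a face of the cube, where $U_k$ is determined by $y_0$. For $k=1$ the face is the whole cube. For $k>1$ it is given by $\sigma_i=y_{k-1,i}$ whenever $y_{k-1,i}\ne0$. The other spins are called dynamic. We say there are *no ties* if, for every $k$,

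$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathbb E\,t_k(\eta)=0,\qquad t_k(\eta)=\frac1N\#\big\{i:\big||M_{k,i}|-\theta_k\big|\le\eta\big\}.\tag{3}$$

This is automatic if each threshold is drawn independently from a bounded density, however narrow. If the pattern is computed from an estimate $\hat m$ of $m_k$, the fraction of wrong entries is at most

$$t_k(\eta)+|\hat m-m_k|/\eta.\tag{4}$$

Take $\hat m$ to be the mean of $n$ replicas. Fano's inequality at each site then shows that selective freezing without ties is regular.

For a subspace $V\subset\mathbb R^N$, write $\Pi$ and $P$ for the projections on $V$ and $V^\perp$. Let $W_V$ be the projection of $W$ on the span of the symmetrized tensors $w\otimes u^{\otimes(p-1)}$, with $u\in V$ and $w\in\mathbb R^N$. Knowing $W_V$ is the same as knowing the local fields $\nabla H(u)$ for all $u\in V$, which takes at most $(\dim V)^{p-1}$ evaluations of $\nabla H$. Let $\gamma_V$ be the law of a tensor that has this value of $W_V$ and whose orthogonal part is drawn afresh from the Gaussian law. Suppose $V$ is built one vector at a time, each new vector depending only on the fields already seen and on independent randomness. Then the conditional law of $W$ is exactly $\gamma_V$ [4].

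We write $D$ for relative entropy, and $\nu(F)$ for the mean of $F$ under $\nu$. We use the entropy inequality $\nu(F)\le D(\nu\|\nu')+\log\nu'(e^F)$, and three facts about an isotropic Gaussian law $\gamma'$ with variance $s^2$ per coordinate.

* **Concentration** [14]. If $F$ is $L$-Lipschitz, then $\log\gamma'(e^{F-\gamma'(F)})\le s^2L^2/2$ and $\operatorname{Var}F\le s^2L^2$. Consequently $\nu(F)-\gamma'(F)\le sL\sqrt{2D(\nu\|\gamma')}$.
* **Transport and logarithmic Sobolev inequalities** [14]. The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,\gamma')\le2s^2D(\nu\|\gamma')\le s^4\,\nu(|\nabla\log(d\nu/d\gamma')|^2)$.
* **Lower tails** [12]. If $F$ is convex and square integrable, then $\gamma'\{F<\gamma'(F)-t\sqrt{\operatorname{Var}F}\}\le e^{-c_0t^2}$ for $t>1$, with $c_0$ universal. Integrating gives, for a universal $C$,

$$\log\gamma'\big(e^{-(F-\gamma'(F))}\big)\le C+C\operatorname{Var}F.\tag{5}$$

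## III. THE COUPLINGS AT ARBITRARY TEMPERATURES

The outputs of a process can carry information of order $N$ about $W$, which is enough to change the free energy per spin of the next stage. The following theorem says that all of it, up to $\varepsilon N$, is accounted for by finitely many local fields.

**Theorem 1.** *Consider a regular multistage process, and let $\varepsilon>0$. There is an integer $d$ with the following property for all large $N$. On an extension of the probability space there is a random subspace $V$, of dimension at most $d$, such that the record $R=(y_0,\dots,y_K,V,W_V)$ satisfies*

$$\mathbb E\,D\big(\operatorname{Law}(W\mid R)\,\|\,\gamma_V\big)\le\varepsilon N.\tag{6}$$

*Consequently $W$ can be coupled to a tensor $W^\circ$, with conditional law $\gamma_V$ given $R$, so that the corresponding Hamiltonians satisfy*

$$\mathbb E\sup_{x\in B}|H(x)-H^\circ(x)|^2\le\mathbb E|W-W^\circ|^2\le2\varepsilon.\tag{7}$$

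By (7), the free energy per spin of any further stage can be computed, up to a small error, with all couplings outside $W_V$ drawn afresh.

### A. Fluctuations due to the unexplored couplings

To cover odd $p$, we add weak auxiliary pair couplings. Let $W'$ be an independent Gaussian symmetric matrix, normalized like $W$. For $0<\kappa\le1$ put

$$\mathbf W=(W,W'),\qquad f(x)=(x^{\otimes p},\kappa x^{\otimes2}),\qquad \mathbf W_V=(W_V,W'_V).$$

In Sections III and IV, $\gamma$ and $\gamma_V$ also denote the corresponding laws of the pair.

Let $\mathcal C_b$ be the class of differentiable convex functions $u$ of the pair such that, at each point $w$,

$$\nabla u(w)=\int f\,d\pi_w$$

for some positive measure $\pi_w$ on $B$ of mass at most $b$. Free energies belong to such a class. Each $u\in\mathcal C_b$ is $\sqrt2\,b$-Lipschitz. The second component of its gradient is $\kappa\rho(w)$, where $\rho(w)=\int xx^{\mathsf T}d\pi_w$ is positive semidefinite with trace at most $b$.

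Let $\mathbf W$ and $\mathbf W^t$ both have law $\gamma_V$, with their unexplored parts jointly Gaussian with correlation $t$. Define

$$a(t)=\mathbb E\,\big\langle P\rho(\mathbf W)P,\;P\rho(\mathbf W^t)P\big\rangle .$$

**Lemma 1.** *Given $p,\kappa,b$, $t\in(0,1)$ and $\varepsilon>0$, there is $\delta>0$ with the following property. For every $N$, $V$ and value of $\mathbf W_V$, and every $u\in\mathcal C_b$ with Lipschitz gradient,*

$$\|\gamma_V(P\rho P)\|_{\rm op}\le\delta\quad\Longrightarrow\quad a(t)\le\varepsilon\ \text{ and }\ N\operatorname{Var}_{\gamma_V}u\le\varepsilon.$$

The proof is in Appendix A.

The lemma suggests a way to explore the couplings. Given $u$ and $V_0$, let $\gamma_j=\gamma_{V_j}$, and let $P_j$ be the projection on $V_j^\perp$. Let $\lambda_j$ be the largest eigenvalue of $\gamma_j(P_j\rho P_j)$ on $V_j^\perp$, with unit eigenvector $e_j$. Set

$$V_{j+1}=V_j+\mathbb Re_j.\tag{8}$$

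The vector $e_j$ depends only on the fields already seen.

### B. Exploration under a non-Gaussian law

We shall run (8) when the true law of $\mathbf W$ is not Gaussian.

**Lemma 2.** *Given $p,\kappa,b$ and $\varepsilon>0$, there is $d$ with the following property whenever $N-\dim V_0$ is large enough. For every $v\in\mathcal C_b$ there is $u\in\mathcal C_b$ such that the exploration (8), applied to $u$, satisfies*

$$\mathbb E_\nu\Delta_J\le\varepsilon\Big(1+\frac{D(\nu\|\gamma)}N\Big),\qquad \Delta_j=\frac1N\log\gamma_j\big(e^{-2N(v-\gamma_j(v))}\big),$$

*for every law $\nu$ of $\mathbf W$. Here $J$ is independent and uniform on $\{0,\dots,d-1\}$.*

*Proof.* Take the Moreau envelope

$$u(w)=\min_z\{v(z)+|w-z|^2/2\eta\}.$$

It is convex, its gradient is $1/\eta$-Lipschitz, and $\nabla u(w)=\nabla v(z)$ at the minimizer $z$. Thus $u\in\mathcal C_b$. Also $v-\eta b^2\le u\le v$, so (5) gives

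$$\Delta_j\le2\eta b^2+4CN\operatorname{Var}_{\gamma_j}u+C/N.$$

Choose $\eta$ small, and then choose $\delta$ from Lemma 1, so that $\lambda_j\le\delta$ implies $\Delta_j\le\varepsilon/2$ for large $N$. In all cases $\Delta_j\le4b^2$, by concentration.

It remains to show that $\lambda_J$ is usually small. Consider the potential $\psi_j=\gamma_j(|P_j\rho P_j|^2)\in[0,b^2]$. The function $h_j=|P_{j+1}\rho P_{j+1}|^2$ is known at step $j$, and it is $L$-Lipschitz with $L=2b/(\kappa\eta)$. Removing the direction $e_j$ removes at least the square of one diagonal entry, so

$$\gamma_j(h_j)\le\psi_j-\gamma_j\big((e_j\cdot\rho e_j)^2\big)\le\psi_j-\lambda_j^2.$$

The next potential $\psi_{j+1}=\gamma_{j+1}(h_j)$ is an $L$-Lipschitz function of the newly revealed coordinates, and its Gaussian mean is $\gamma_j(h_j)$. Let $D_j$ be the relative entropy of the conditional law of these coordinates under $\nu$ with respect to their Gaussian law. Concentration gives

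$$\mathbb E_\nu\psi_{j+1}\le\mathbb E_\nu\big[\psi_j-\lambda_j^2+L\sqrt{2D_j/N}\big].$$

The chain rule gives $\sum_j\mathbb E_\nu D_j\le D(\nu\|\gamma)$. Summing over $j<d$ and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E_\nu\lambda_J^2\le\frac{b^2}d+L\sqrt{\frac{2D(\nu\|\gamma)}{Nd}}.$$

Since $\mathbb E_\nu\Delta_J\le\varepsilon/2+4b^2\delta^{-2}\mathbb E_\nu\lambda_J^2$, a large $d$ completes the proof. ∎

### C. The couplings after the last stage

*Proof of Theorem 1.* Let the transcript $T$ consist of $y_0,\dots,y_K$ and the first $n$ replicas of every stage. Let $\mathsf P$ be the true law of $(\mathbf W,T)$.

We compare $\mathsf P$ with a law $\mathsf Q$ obtained by two changes. First, the replicas of stage $k$ are drawn from $\tilde G_k\propto e^{N\beta_k\langle\mathbf W,f\rangle}\mu_k$. Second, $y_k$ is drawn from its $\mathsf P$-conditional law given $y_{<k}$ and these $n$ replicas, without further reference to $W$. If $I_k$ is the information in (2), the chain rule gives

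$$D(\mathsf P\|\mathsf Q)=\sum_k\big[n\,\mathbb E D(G_k\|\tilde G_k)+I_k\big].$$

Here $D(G_k\|\tilde G_k)\le2N\beta_k\kappa\|W'\|_{\rm op}$. Choosing first $n$ large and then $\kappa$ small, we obtain for large $N$

$$D(\mathsf P\|\mathsf Q)\le\varepsilon N/4.\tag{9}$$

Let $\mathsf Q_0$ be the law of $T$ when, in addition, the replicas are drawn from $\mu_k$ itself. Then

$$\frac{d\mathsf Q}{d(\gamma\otimes\mathsf Q_0)}=e^{N\langle\mathbf W,F\rangle-Nv(\mathbf W)},\tag{10}$$

where

$$F=\sum_k\beta_k\sum_{l\le n}f(x^{k,l}),\qquad v(w)=\frac nN\sum_k\log\int e^{N\beta_k\langle w,f\rangle}d\mu_k.$$

For each $T$, the function $v$ lies in $\mathcal C_b$ with $b=n\sum_k\beta_k$. The exponent in (10) is at most $2bN\sup_B|\langle\mathbf W,f\rangle|$ in absolute value. Hence, for a constant $C_1$ independent of $N$,

$$\mathbb E\,D\big(\mathsf P(\cdot\mid T)\,\|\,\gamma\big)\le D(\mathsf P\,\|\,\gamma\otimes\mathsf Q_0)\le C_1N.\tag{11}$$

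Let $V_0$ be the span of the $nK$ replicas. Given $T$, apply Lemma 2 to $v$ with $\nu=\mathsf P(\cdot\mid T)$. By (11), a bounded number of steps achieves $\mathbb E\Delta_J\le\varepsilon/2$. Set $V=V_J$. Let $R'$ consist of $T$, $J$ and everything revealed up to step $J$.

Under $\gamma\otimes\mathsf Q_0$, the conditional law of $\mathbf W$ given $R'$ is $\gamma_V$. Since the replicas lie in $V$, the term $\langle\mathbf W,F\rangle$ is determined by $R'$. Equation (10) and Jensen's inequality therefore give

$$\log\frac{d\mathsf Q(\cdot\mid R')}{d\gamma_V}=-Nv-\log\gamma_V(e^{-Nv})\le-N\big(v-\gamma_V(v)\big).$$

Put $D_*=D(\mathsf P(\cdot\mid R')\|\gamma_V)$ and $D'=D(\mathsf P(\cdot\mid R')\|\mathsf Q(\cdot\mid R'))$. The first is finite almost surely, by (11) and the chain rule. The entropy inequality, applied to $-2N(v-\gamma_V(v))$, yields

$$D_*\le D'-N\,\mathbb E[v-\gamma_V(v)\mid R']\le D'+\tfrac12(D_*+N\Delta_J).$$

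Thus $D_*\le2D'+N\Delta_J$. The chain rule and (9) give $\mathbb ED'\le\varepsilon N/4$, so $\mathbb ED_*\le\varepsilon N$.

Discarding $W'$ does not increase relative entropy. By convexity, neither does replacing $R'$ by $R$, because the reference law of $W$ depends only on $(V,W_V)$. This proves (6). The transport inequality with $s^2=1/N$ gives (7). ∎

## IV. STAGES WITH A SINGLE STATE

The subspace in Theorem 1 is built from Gibbs samples. We now show that samples are unnecessary when there is only one state. For $c>0$, define the radius

$$r_c(G)=\sup\{|m(G')-m(G)|:\ G'\text{ a probability measure},\ G'\le e^{cN}G\}.$$

A stage *has a single state* if $\lim_{c\downarrow0}\limsup_N\mathbb E\,r_c(G_k)=0$.

Exponential concentration of the overlap implies this property. Indeed, suppose $G^{\otimes2}\{|x\cdot x'-q|>\varepsilon\}\le e^{-3cN}$. Then $|m(G)|^2$, $|m(G')|^2$ and $m(G)\cdot m(G')$ all lie within $\varepsilon+o(1)$ of $q$, so $r_c^2\le4\varepsilon+o(1)$. Two states related by a global spin flip count as distinct, so such a symmetry must first be broken through $\mu$.

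An *algorithm* below knows $y_0$ and the rules defining the reference measures. It has its own randomness and unlimited computing power, but it sees $W$ only through adaptive evaluations of $\nabla H$.

**Theorem 2.** *(a) Given $p,\beta,c$ and $\varepsilon>0$, there is $d$ such that, for all large $N$ and every $\mu$, some algorithm with at most $d$ evaluations outputs $\hat m$ with*

$$\mathbb E|\hat m-m(G)|\le10\,\mathbb E\,r_c(G)+\varepsilon.\tag{12}$$

*(b) Consider selective freezing without ties. Suppose every stage has a single state, and the Lipschitz constants of the $U_k$ on the cube are bounded in probability. For each $\varepsilon>0$, some algorithm with a bounded number of evaluations outputs $\hat m_1,\dots,\hat m_K$ with $\limsup_N\mathbb E|\hat m_k-m_k|\le\varepsilon$ for all $k$.*

The Lipschitz condition holds for the signal term, for received pixels, and for the usual smoothing priors, on a lattice or with infinite range.

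### A. Average spin in the first stage

We prove (a) in a form suited to iteration. We allow a subspace $V_0$ of bounded dimension to have been explored already, with $\mu$ depending on the results. Thus $W$ starts with law $\gamma_{V_0}$.

The algorithm generates $W'$ itself. Let $\tilde G_w\propto e^{N\beta\langle w,f\rangle}\mu$, and let

$$u(w)=\frac1{N\beta}\log\int e^{N\beta\langle w,f\rangle}d\mu.$$

Then $u\in\mathcal C_1$, its gradient is Lipschitz, and $\rho$ is the second moment matrix of $\tilde G_w$. The algorithm runs (8) up to a step $J$ chosen uniformly from $\{0,\dots,d-1\}$, and sets $V=V_J$. It then draws $\mathbf W^\circ$ independently from $\gamma_V$. Its output is the mean $m^\circ$ of the measure (1) with couplings $W^\circ$.

Write $m=m(G)$ and $r=r_c(G)$, and let $r^\circ$ be the radius for $W^\circ$. Given what has been revealed, $\mathbf W$ and $\mathbf W^\circ$ are independent with the same law. Fix a small $\varepsilon'>0$.

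Call $w$ *close* if $\beta\sup_B|\langle w,f\rangle-H|\le c/4$. If $w$ is close, $|e|=1$ and $0\le s\le c/4$, then the probability measure proportional to $e^{Nse\cdot x}\tilde G_w$ is at most $e^{cN}G$. Its mean is therefore within $r$ of $m$.

Given the revealed fields, $\mathbf W^t-\mathbf W$ has the law of a projection of a full Gaussian pair, multiplied by $\sqrt{2(1-t)}$. By Jensen's inequality, $\mathbb E\sup_B|\langle\mathbf W^t-\mathbf W,f\rangle|\le C_p\sqrt{1-t}$, whatever $d$ is. We can thus fix $\kappa$ small and $t$ near $1$ so that $\mathbf W$ and $\mathbf W^t$ are both close with probability at least $1-\varepsilon'$.

We first bound $Pm$. The $e_j$ are orthonormal, and $\gamma_j$ is now the true conditional law, so

$$\sum_{j<d}\mathbb E\lambda_j=\mathbb E\sum_{j<d}e_j\cdot\rho(\mathbf W)e_j\le1.$$

By Lemma 1, for large $d$ the variable $\zeta=\langle P\rho(\mathbf W)P,P\rho(\mathbf W^t)P\rangle$ has mean at most $\varepsilon'^4$. Let $\tilde m$ and $\tilde m^t$ be the means of $\tilde G_{\mathbf W}$ and $\tilde G_{\mathbf W^t}$. Jensen's inequality gives $(P\tilde m\cdot P\tilde m^t)^2\le\zeta$. If both pairs are close, then $|\tilde m-\tilde m^t|\le2r$, and hence $|P\tilde m|^2\le\sqrt\zeta+2r|P\tilde m|$. It follows that

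$$|Pm|\le3r+\zeta^{1/4}.\tag{13}$$

The same bound holds for $m^\circ$, with its own variables.

Next we compare the components in $V$. For $s=c/4$ and a unit vector $e$, let

$$\varphi_e(w)=\frac1{Ns}\log\tilde G_w(e^{Nse\cdot x}).$$

This is an average of the $e$-components of tilted means, so $|\varphi_e(\mathbf W)-e\cdot m|\le r$ when $\mathbf W$ is close. It is also $(2\sqrt2\beta/s)$-Lipschitz in $w$, so $\mathbb E|\varphi_e(\mathbf W)-\varphi_e(\mathbf W^\circ)|=O(N^{-1/2})$ for any $e$ determined by $V$. Apply this to a $1/2$-net of the unit sphere of $V$, whose size is bounded. Outside an event of probability $2\varepsilon'$,

$$|\Pi(m-m^\circ)|\le2(r+r^\circ)+o_{L^1}(1).\tag{14}$$

Adding (14) and the two bounds (13) gives $\mathbb E|m-m^\circ|\le10\,\mathbb Er+O(\varepsilon')+o(1)$. This proves (a).

### B. Average spin in the later stages

We prove (b) by induction on $k$. Let $\hat G$ be the Gibbs measure of stage $k$ with the pattern $\hat y$ computed from $\hat m_{k-1}$, in place of $y=y_{k-1}$. Suppose that the two patterns differ at no more than $\delta N$ sites, and that $\beta_kH+U_k$ is $L$-Lipschitz on the cube.

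Map the face of $\hat y$ to the face of $y$ by overwriting the spins frozen in $y$. This map moves each point by at most $2\sqrt\delta$, and each point has at most $2^{\delta N}$ preimages. The same is true with $y$ and $\hat y$ exchanged. With $\alpha=2L\sqrt\delta+\delta\log2$, the two partition functions are therefore within a factor $e^{N\alpha}$, and the image of $\hat G$ is at most $e^{2N\alpha}G_k$. If $2\alpha\le c$, we conclude that

$$|m(\hat G)-m_k|\le r_{2c}(G_k)+2\sqrt\delta,\qquad r_c(\hat G)\le2r_{2c}(G_k)+4\sqrt\delta.\tag{15}$$

Choose $c$ so that $\limsup_N\mathbb Er_{2c}(G_k)$ is small. Choose $L$ so that the Lipschitz bound holds with probability near one, and then choose $\delta$ small. By (3), (4) and the induction hypothesis, boundedly many evaluations make the patterns differ at no more than $\delta N$ sites with probability near one. Both left sides of (15) then have small expectation. The reference measure of $\hat G$ is known to the algorithm, so Section IV A applies to it. This proves (b). ∎

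### C. Zero temperature

**Corollary 1.** *Given $p$ and $\eta,\varepsilon>0$, there is $d$ with the following property for all large $N$. For every nonempty compact $S\subset B$, put $S_\eta=\{x\in S:H(x)\ge\max_SH-\eta\}$. Some algorithm with at most $d$ evaluations outputs $\hat x$ with*

$$\mathbb E\max_{x\in S_\eta}|\hat x-x|\le11\,\mathbb E\operatorname{diam}S_\eta+\varepsilon.$$

*Proof.* Let $\mu$ be uniform on a $\delta$-net of $S$ with at most $(3/\delta)^N$ points. For small $\delta$, we have $\delta\sup_B|\nabla H|\le\eta/2$ with probability near one. On this event, and for large $\beta$,

$$G(S\setminus S_\eta)\le(3/\delta)^Ne^{-N\beta\eta/2}\le e^{-2N}.$$

Every $G'\le e^NG$ then has its mean within $2e^{-N}$ of the convex hull of $S_\eta$. Apply (12) with $c=1$. ∎

## V. ORDER PARAMETERS OF SELECTIVE FREEZING

We now take $p=2$, the case plotted in [3]. Put $A=\sqrt2\,W$, so that the off-diagonal entries have variance $1/N$. After a gauge transformation and a rescaling of $\beta_k$, stage $k$ has weight

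$$\exp\Big(\frac{\beta_k}2\,\sigma\cdot A\sigma+NU_k(\bar\sigma)\Big),\qquad\bar\sigma=\frac1N\sum_i\sigma_i,\tag{16}$$

on its face. The functions $U_k\in C^1[-1,1]$ and the thresholds are fixed. The Sourlas code has $U_k(a)=\beta_k\lambda a^2/2$, with $\lambda=2j_0$ and $J=1$ in the notation of [3]. Its Nishimori point is $\beta=\lambda$. Replacing $a$ by $\max(a,0)$ in $U_k$ selects the state of positive overlap.

**Theorem 3.** *Suppose that there are no ties and that every stage of (16) has a single state. Take any subsequential limit in distribution of the empirical law of $(M_{1,i},\dots,M_{K,i})_{i\le N}$. The following holds almost surely for this limit. Let $(M_1,\dots,M_K)$ have the limiting law, with expectation $\mathsf E$, and put $a_k=\mathsf EM_k$ and $q_{kl}=\mathsf EM_kM_l$. If*

$$\beta_k^2\,\mathsf E(1-M_k^2)^2<1\qquad(k\le K),\tag{17}$$

*then there are a centered Gaussian vector $(Z_1,\dots,Z_K)$ with covariance $(q_{kl})$, and numbers $\chi_{kl}$ for $l<k$, such that*

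$$M_k=\begin{cases}\operatorname{sgn}M_{k-1},&k>1\text{ and }|M_{k-1}|>\theta_{k-1},\\[2pt]\tanh\big(U_k'(a_k)+\beta_kZ_k+\beta_k\sum_{l<k}\chi_{kl}M_l\big),&\text{otherwise},\end{cases}\tag{18}$$

$$\mathsf E[M_kZ_j]=\beta_k(1-q_{kk})\,q_{kj}+\sum_{l<k}\chi_{kl}\,q_{lj}\qquad(j\le k).\tag{19}$$

The $\chi_{kl}$ are the trans-susceptibilities, and (17) is the de Almeida–Thouless inequality [15].

The hypotheses are easy to check in one regime. Suppose $U_k$ is quadratic on the face, and the spectrum of the interaction matrix of the dynamic spins lies in an interval of length $\ell<1$. The spin covariance then has norm at most $1/(1-\ell)$ in every external field [16], which gives $r_c=O(\sqrt c)$. This covers high temperatures. It also covers the later stages at any fixed temperature once the dynamic fraction is small enough, since all principal submatrices of $A$ of small relative size have small norm. In that case (17) holds as well.

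### A. The cavity fields

In this section and Appendix B, write $(v,w)=N^{-1}\sum_iv_iw_i$, with norm $\|\cdot\|$. Appendix B derives from Theorem 2 the Thouless–Anderson–Palmer (TAP) equations [17] of each stage:

$$\frac1N\sum_{i\ \rm dynamic}\Big|M_{k,i}-\tanh\Big(U_k'(\bar M_k)+\beta_k(AM_k)_i-\beta_k^2(1-\|M_k\|^2)M_{k,i}\Big)\Big|\to0\tag{20}$$

in probability. The remaining task is to find the law of $AM_k$.

Run the algorithms of Theorem 2(b) with accuracies $1,\frac12,\frac13,\dots$, and also evaluate $A$ on their outputs. Orthonormalize the queries, padding with arbitrary directions when necessary. This gives an adaptive sequence $u_1,u_2,\dots$, orthonormal for $(\cdot,\cdot)$. If $\Pi_L$ projects on its first $L$ members, then

$$\lim_{L\to\infty}\limsup_N\mathbb E\|M_k-\Pi_LM_k\|=0.\tag{21}$$

Let $g_l$ be the component of $Au_l$ orthogonal to $u_1,\dots,u_l$, completed by independent Gaussians in these $l$ directions. It is a standard Gaussian vector, independent of $u_1,\dots,u_l,g_1,\dots,g_{l-1}$. The symmetry of $A$ gives $Au_l=g_l+\sum_{j<l}(u_l,g_j)u_j+o(1)$. Also $(u_l,g_j)\to0$ for $l\le j$. Hence, for bounded $v$ in the span of $u_1,\dots,u_L$,

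$$Av=\sum_{l\le L}(v,u_l)\,g_l+\sum_{l\le L}(v,g_l)\,u_l+o(1).\tag{22}$$

Pass to a further subsequence along which the coefficients $(M_k,u_l)$ and the empirical law of the site variables $(u_l,g_l,M_k,AM_k)_{l,k}$ converge jointly in distribution. Fix a typical realization of the limit, and use the same letters for the limiting scalar variables. By the law of large numbers, $g_l,g_{l+1},\dots$ are independent standard normal variables, independent of

$$\mathcal F_l=\sigma(u_1,\dots,u_l,g_1,\dots,g_{l-1}).$$

For $z\in\ell^2$ define $\Gamma z=\sum_lz_lg_l$ and $\Lambda z=\sum_lz_lu_l$. The map $\Gamma$ is an isometry into $L^2$, and $\Lambda$ is a contraction by Fatou's lemma. Let $\alpha_k\in\ell^2$ be the limit of the coefficients $(M_k,u_l)$. Equation (21) gives

$$M_k=\Lambda\alpha_k,\qquad\langle\alpha_k,\alpha_l\rangle=q_{kl}.$$

Since $\|A\|_{\rm op}$ is bounded, (21) and (22) show that $AM_k$ becomes $\Gamma\alpha_k+\Lambda\Gamma^*M_k$, where $\Gamma^*M=(\mathsf EMg_l)_l$. Set

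$$Z_k=\Gamma\alpha_k,\qquad\omega_k=\Gamma^*M_k-\beta_k(1-q_{kk})\alpha_k.$$

There are no ties, so the frozen and dynamic events pass to the limit. On the frozen event $M_k=\operatorname{sgn}M_{k-1}$. On the dynamic event, (20) becomes

$$M_k=\tanh\big(U_k'(a_k)+\beta_kZ_k+\beta_k\Lambda\omega_k\big).\tag{23}$$

### B. The reaction term

We show by induction on $k$ that

$$\omega_k=\sum_{l<k}\chi_{kl}\,\alpha_l\tag{24}$$

for some numbers $\chi_{kl}$. This proves Theorem 3: inserting (24) in (23) gives (18), and taking its inner product with $\alpha_j$ gives (19).

By the induction hypothesis, $M_1,\dots,M_{k-1}$ are functions of $Z_1,\dots,Z_{k-1}$. We drop the index $k$, and write $q=q_{kk}$. Let $\mathcal V_l\subset\ell^2$ be spanned by $\alpha_1,\dots,\alpha_{k-1}$ and the first $l$ coordinate vectors. Let $M(z)$ be the variable obtained from $M$ by replacing $\omega$ with $z$ in (23), the frozen values being unchanged.

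Suppose that $l\ge1$, that $z\in\mathcal V_l$, and that $w$ is a unit vector orthogonal to $\mathcal V_{l-1}$. Then $\Gamma w$ is a combination of $g_l,g_{l+1},\dots$, and it is independent of the $\sigma$-field generated by $\mathcal F_l$ and $\Gamma(w^\perp)$. Both $\Lambda z$ and $M_{k-1}$ are measurable with respect to this $\sigma$-field. Gaussian integration by parts therefore gives

$$\mathsf E[M(z)\,\Gamma w]=\beta\langle\alpha,w\rangle\,\mathsf E[1-M(z)^2].\tag{25}$$

The frozen event contributes zero to both sides.

We first show that $\omega\in\mathcal V_L$ for some $L$. Otherwise, for every $L$ we can write $\omega=z+sw$, with $z\in\mathcal V_L$, $s>0$, and $w$ a unit vector orthogonal to $\mathcal V_L$. The definition of $\omega$ and (25) give

$$s=\mathsf E[(M-M(z))\Gamma w]+\beta\langle\alpha,w\rangle\,\mathsf E[M^2-M(z)^2].$$

By the mean value theorem, $M-M(z)=\beta sS\,\Lambda w$, where $0\le S\le1$ and $|S-(1-M^2)|\le\beta s|\Lambda w|$. We take $S=0$ on the frozen event. Dividing by $s$ and using the Cauchy–Schwarz inequality, we find

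$$1\le\beta\big(\mathsf E[S^2(\Gamma w)^2]\big)^{1/2}+2\beta^2|\langle\alpha,w\rangle|.$$

As $L\to\infty$, both $s$ and $\langle\alpha,w\rangle$ tend to zero. The bounded variable $S$ is then approximated by $1-M^2$, and $M$ is approximated by a bounded function of $u_1,\dots,u_L$, which is independent of $\Gamma w$. Hence $\mathsf E[S^2(\Gamma w)^2]\to\mathsf E(1-M^2)^2$. This contradicts (17).

Now suppose $\omega\in\mathcal V_l$ with $l\ge1$. For every unit vector $w$ orthogonal to $\mathcal V_{l-1}$, equation (25) with $z=\omega$ gives

$$\langle\omega,w\rangle=\mathsf E[M\Gamma w]-\beta(1-q)\langle\alpha,w\rangle=0.$$

Thus $\omega\in\mathcal V_{l-1}$. Repeating this step gives $\omega\in\mathcal V_0$, which is (24). ∎

### C. Two stages

Let $K=2$ and $q_{11}>0$. The covariance matrix is nonsingular, because $M_2=\pm1$ on an event where $|M_1|$ is not constant. Integrating by parts in (19) then identifies $\chi_{21}$ as the mean derivative of $M_2$ with respect to $Z_1$.

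This derivative has two parts. The first comes from the jumps at the points $z_\pm$ where $M_1=\pm\theta_1$. If $\phi$ is the density of $Z_1$, and $L$ is the argument of the hyperbolic tangent in the second stage, this part is

$$\chi_{\rm jump}=\sum_\pm\phi(z_\pm)\,\mathsf E[1\mp\tanh L\mid Z_1=z_\pm]>0.$$

The second part comes from the term $\beta_2\chi_{21}M_1$ inside $L$. It equals $\beta_1\beta_2\chi_{21}\mathsf E[(1-M_1^2)(1-M_2^2)]$. Therefore

$$\chi_{21}=\frac{\chi_{\rm jump}}{1-\beta_1\beta_2\,\mathsf E[(1-M_1^2)(1-M_2^2)]}.\tag{26}$$

The denominator lies strictly between $0$ and $1$, by (17) and the Cauchy–Schwarz inequality. Reference [3] has $\chi_{tr}=\chi_{\rm jump}$, and its equations for $m,q,\tilde m,\tilde q$ and $r$ agree with (18). Under the hypotheses of Theorem 3, its equations thus become exact once this denominator is inserted, and they are not exact without it.

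The equations also explain why the gain observed in [3] occurs on only one side of the Nishimori point.

**Corollary 2.** *Let $K=2$ and $U_k'(a)=\beta_k\lambda a$ for $a>0$, with $\lambda>0$. Fix a solution of the first-stage equations with $a_1>0$. Take any solutions of the second-stage equations as $\theta_1\downarrow0$, and let $f=\Pr(|M_1|>\theta_1)$ be the freezing fraction. Then*

$$\frac{\mathsf E\operatorname{sgn}M_2-\mathsf E\operatorname{sgn}M_1}{1-f}$$

*converges to a limit that has the sign of $\lambda-\beta_1$.*

*Proof.* As $\theta_1\downarrow0$, we have $a_2\to\mathsf E\operatorname{sgn}M_1$, $q_{12}\to\mathsf E|M_1|$ and $q_{22}\to1$. By (19), $\chi_{21}$ stays bounded. On the dynamic event $Z_1\to-\lambda a_1$, and the conditional mean of $\operatorname{sgn}M_1$ tends to zero. Conditionally on this event, $L/\beta_2$ converges to a Gaussian with positive variance and mean

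$$\lambda\big(q_{11}\,\mathsf E\operatorname{sgn}M_1-a_1\,\mathsf E|M_1|\big)/q_{11}.\tag{27}$$

The limit in the corollary therefore exists and has the sign of (27).

Put $X=\beta_1(\lambda a_1+Z_1)$. The ratio of its mean to its variance is $g=\lambda a_1/(\beta_1q_{11})$, so the conditional mean of $\operatorname{sgn}X$ given $|X|$ is $T_g=\tanh(g|X|)$. With $T=\tanh|X|$, the bracket in (27) equals

$$\mathsf ET^2\,\mathsf ET_g-\mathsf E[TT_g]\,\mathsf ET.$$

For $g\ne1$, the ratio $T_g/T$ moves strictly monotonically from $g$ to $1$ as $|X|$ increases. Chebyshev's association inequality, under the measure weighted by $T$, shows that the bracket has the sign of $g-1$. The same monotonicity places $a_1/q_{11}=\mathsf E[TT_g]/\mathsf ET^2$ strictly between $1$ and $g$. Since $\lambda/\beta_1=gq_{11}/a_1$, the sign of $g-1$ is that of $\lambda-\beta_1$. If $g=1$, then $a_1=q_{11}$, so $\lambda=\beta_1$ and the bracket vanishes. ∎

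## VI. DISCUSSIONS

The cavity method assumes that a local field is a Gaussian field plus a few reaction terms. Theorem 1 supplies the corresponding statement for the couplings of any regular multistage process. A rough energy landscape may enlarge the subspace that has to be remembered, but at a fixed accuracy its dimension stays bounded. Theorem 2 adds a general link between thermodynamics and local fields: in these Gaussian models, an isolated state cannot be hidden from a bounded number of gradient evaluations.

The results have definite limits. The bound on the dimension comes from a compactness argument and is not explicit. Theorem 1 does not identify the law of $(V,W_V)$, so it gives no closed equations when replica symmetry is broken. For one sample of the spherical models treated there, [8] is more explicit. The algorithms of Theorem 2 know the message and may take exponential time, so they are tools of analysis and not decoders.

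Theorem 3 is restricted to $p=2$, and it does not assert that its equations have a unique solution. We have not determined the whole region in which its hypotheses hold. It would be of particular interest to decide whether they hold, for every freezing fraction, between the Nishimori temperature and the ferromagnetic transition.

## APPENDIX A: NEGATIVELY CORRELATED COUPLINGS

Here we prove Lemma 1. For $x,x'\in B$, put $Q=\Pi x\cdot\Pi x'$ and $r=Px\cdot Px'$. The explored part of $x^{\otimes p}$ consists of the terms of degree zero and one in $Px$. The inner product of the unexplored parts of $f(x)$ and $f(x')$ is therefore

$$\kappa^2r^2+\big[(Q+r)^p-Q^p-pQ^{p-1}r\big].\tag{A1}$$

Since $|Q|\le1$ and $|Q+r|\le1$, Taylor's formula bounds the bracket in absolute value by $\binom p2r^2$.

Let $\nabla^\perp$ be the gradient in the unexplored coordinates. For $-1<t<1$ define

$$\Psi(t)=\mathbb E\langle\nabla^\perp u(\mathbf W),\nabla^\perp u(\mathbf W^t)\rangle=\kappa^2a(t)+\tilde a(t),$$

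where $\tilde a$ is the contribution of the $p$-tensor component. These functions have three properties.

(i) By the Hermite expansion, $a$ and $\tilde a$ are power series in $t$ with nonnegative coefficients. Each set of coefficients sums to at most $b^2$.

(ii) Integrating (A1) against $\pi_{\mathbf W}\otimes\pi_{\mathbf W^t}$ shows that $a\ge0$ and $|\tilde a|\le\binom p2a$ on all of $(-1,1)$.

(iii) The function $\Psi$ is nondecreasing on all of $(-1,1)$. Indeed, $\nabla^\perp u$ is Lipschitz, and the Hermite expansion gives

$$\Psi'(t)=\frac1N\,\mathbb E\operatorname{tr}\big[(\nabla^\perp)^2u(\mathbf W)\,(\nabla^\perp)^2u(\mathbf W^t)\big].$$

Both Hessians are positive semidefinite, so the trace is nonnegative.

The same expansion gives the variance formula [11]

$$N\operatorname{Var}_{\gamma_V}u=\int_0^1\Psi(t)\,dt.\tag{A2}$$

Moreover $a(0)=|\gamma_V(P\rho P)|^2\le b\,\|\gamma_V(P\rho P)\|_{\rm op}$.

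If the lemma were false, there would be a sequence of examples with $a(0)\to0$, along which $a(t)$ or the integral (A2) stays above $\varepsilon$. By (i), along a subsequence $a$ and $\tilde a$ converge coefficientwise, and locally uniformly on $(-1,1)$. The limits satisfy (i)–(iii), and they have $a(0)=0$.

Suppose the limit $a$ is not identically zero, and let $a_jt^j$ be its first nonzero term. Then $j\ge1$, and $j$ is even because $a\ge0$ on both sides of the origin. By (ii), $\tilde a$ vanishes to order at least $j$, and by (i) its coefficient of $t^j$ is nonnegative. Hence $\Psi(t)>0=\Psi(0)$ for small negative $t$. This contradicts (iii).

Both limits therefore vanish identically. Along the subsequence $a(t)\to0$, and the integral (A2) tends to zero by bounded convergence. This is the required contradiction. ∎

## APPENDIX B: THE TAP EQUATIONS OF A LATER STAGE

Here we derive (20) for any stage $k$, and drop that index. Run the algorithm of Theorem 2(b) up to this stage with accuracy $\varepsilon$. Let $\hat M\in[-1,1]^N$ be its estimate of $M$, and add $\hat M$ to the explored subspace $V$. Let $\mathcal D$ be the information held by the algorithm. Let $\hat G$ be the Gibbs measure with the estimated pattern, as in Section IV B, and draw $\sigma$ from $\hat G$.

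We write $\approx$ for equality up to an error that tends to zero in probability when first $N\to\infty$ and then $\varepsilon\to0$. By (15), the mean spin of $\hat G$ is $\approx M\approx\hat M$, and $r_c(\hat G)\approx0$ for a suitable $c=c(\varepsilon)$.

For every unit vector $e$ chosen without reference to $\sigma$,

$$\hat G\{e\cdot(x-m(\hat G))>r_c(\hat G)\}\le e^{-cN},$$

since otherwise conditioning on this event would contradict the definition of $r_c$. This has two consequences. First, the covariance of $x$ has operator norm $\approx0$. The second moment matrix $\rho$ of $\hat G$ thus satisfies $|P\rho P|^2\le\|P\rho P\|_{\rm op}\approx0$. Second, a net argument shows that the projection of $\sigma-\hat M$ on the span of $V$, $AV$ and the constant vector is $\approx0$.

Put $q=\|\hat M\|^2$, and let $a$ be the average of the entries of $\hat M$. The second consequence gives

$$P\sigma\approx\sigma-\hat M,\qquad\|P\sigma\|^2\approx1-q,\qquad\bar\sigma\approx a,\qquad A\sigma\approx A\hat M+PAP\sigma.$$

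Given $\mathcal D$ and $\sigma$, the law of $PAP$ is the Gaussian law of

$$\frac\beta N(P\sigma)(P\sigma)^{\mathsf T}+PA^\circ P\tag{B1}$$

tilted by $1/\hat Z$. Here $A^\circ$ is an independent copy of $A$, and $\hat Z$ is the partition function of $\hat G$. The gradient of $\log\hat Z$ in $PAP$ is $(\beta N/2)P\rho P$, and the Gaussian variance per coordinate is $2/N$. The transport and logarithmic Sobolev inequalities therefore couple $PAP$ to (B1) with mean square Frobenius distance at most $\beta^2\mathbb E|P\rho P|^2\approx0$.

It follows that the local field $h=\beta A\sigma+U'(\bar\sigma)$ satisfies

$$h\approx t+v\sigma+\sqrt v\,Y,\qquad v=\beta^2(1-q),\qquad t=\beta A\hat M-v\hat M+U'(a),\tag{B2}$$

where $Y$ is a standard Gaussian vector independent of $(\mathcal D,\sigma)$. The vector $t$ is determined by $\mathcal D$.

We need one scalar identity. For $\sigma=\pm1$ and a standard normal $Y$,

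$$\sigma-\mathbb E_Y\tanh(t+v\sigma+\sqrt v\,Y)=s(t)\,(\sigma-\tanh t),\qquad 1-\tanh v\le s(t)\le1.\tag{B3}$$

To see this, note that the left side is affine in $\sigma$, with a slope in the stated range. If $\sigma$ has mean $\tanh t$, Bayes' rule shows that its conditional mean given $t+v\sigma+\sqrt vY$ is the hyperbolic tangent of that variable. The left side then has mean zero, which fixes the constant term.

Let $\psi_i=\operatorname{sgn}(\hat M_i-\tanh t_i)$ at the dynamic sites of $\hat G$, and let $\psi_i=0$ elsewhere. At a dynamic site, the conditional mean of $\sigma_i$ given all other spins is $\tanh h_i+o(1)$. Hence $\mathbb E(\psi,\sigma-\tanh h)\to0$. Insert (B2), average over $Y$ by (B3), and replace $\sigma$ by $\hat M$ in the resulting linear statistic, whose coefficients are bounded and determined by $\mathcal D$. We obtain

$$\mathbb E\,\frac1N\sum_{i\ \rm dynamic}s(t_i)\,|\hat M_i-\tanh t_i|\approx0.$$

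Here $s\ge1-\tanh\beta^2>0$. Also $\hat M\approx M$, and the estimated and true patterns differ on a fraction $\approx0$ of the sites. This proves (20). ∎
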